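\documentclass[pre,onecolumn,amsfonts,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Eigenvalue density of the random Green's matrix of an optically thick sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove an explicit limit law for the complex eigenvalues of the scalar Green's matrix of $N$ independent uniform points inside a sphere of radius $R$, with no Gaussian hypothesis. We assume that $k_0R\to\infty$ and that $\gamma=9N/[8(k_0R)^2]$ grows faster than every power of $\ln k_0R$, but at most as a power of $k_0R$. This includes every fixed density of points. Away from the real axis, and on the scale $D=8\gamma/[3\min(\frac12\ln\gamma,\ln k_0R)]$, the eigenvalues $\Lambda$ fill a disk of diameter $D$ with a density proportional to $1/\sin^4(\arg\Lambda)$, and there are no outliers. In particular, the largest decay rate is asymptotic to $D$.
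\end{abstract}

\maketitle

\section{Introduction}

Non-Hermitian random matrices describe open disordered systems, whose modes have both a frequency and a lifetime \cite{fs97}. Their eigenvalues are sensitive to very small perturbations, so that a formal calculation of the eigenvalue density is often hard to justify. Convergence theorems have recently reached polynomials in independent Gaussian matrices \cite{han26,collins26}. Such $N\times N$ ensembles contain of the order of $N^2$ independent random variables.

A Euclidean random matrix (ERM) contains only of the order of $N$, because its elements are functions of the positions of $N$ random points \cite{mezard99,review}. Limit theorems are known for Hermitian ERMs \cite{kg00,bordenave08}, and the Hermitian matrix of decay rates of an atomic cloud is actively studied \cite{viggiano24,rusconi26,angelone26}. For non-Hermitian ERMs, Goetschy and Skipetrov \cite{gs11} derived self-consistent equations for the eigenvalue density and for the borderline of its support. They wrote the matrix as $HTH^\dagger$ and assumed that the elements of $H$ are independent and Gaussian, noting that this may limit the theory at high density. Their application was the random Green's matrix of a spherical cloud. They obtained approximate borderlines at low and at infinite density, the latter from the continuum modes of Ref.~\cite{svid10}, and solved the borderline equations numerically in between. The top of this borderline sets the threshold of a random laser \cite{gs11b}. As far as we know, neither the borderline nor the density has been established rigorously when the size and the optical thickness of the cloud both diverge, as they do at any fixed density.

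Here we solve this problem for the Green's matrix itself, without the Gaussian assumption. We obtain the borderline and the eigenvalue density in closed form, at the scale of the largest decay rates. The density of points may be fixed, tend to zero, or tend to infinity, subject to condition (\ref{regime}) below. The result confirms the two borderlines of Ref.~\cite{gs11} to leading order and locates the crossover between them at $N\sim(k_0R)^4$. It also shows that the eigenvalues fill a disk throughout this range. We treat only the scalar Green's matrix in a sphere, and we do not calculate the eigenvector correlator.

The mechanism resembles the effect of weak noise on Jordan blocks \cite{dh09,fpz15}, with the chords of the sphere in the role of the blocks. The main difficulty is to control small singular values using only the randomness of the positions. For this we integrate by parts against the squared gradient of the matrix, adapting an idea of Erd\H{o}s and Hasler for random magnetic fields \cite{eh12}.

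\section{Foundations: mapping to the scattering theory}
\label{found}

We set $k_0=1$. Let $x_1,\dots,x_N$ be independent and uniform in the ball $V=\{|x|\le R\}\subset\mathbb R^3$, and let $r_{jk}=|x_j-x_k|$. The Green's matrix is
\begin{equation}
A_{jk}=G(x_j-x_k)\quad(j\ne k),\qquad A_{jj}=0,\qquad G(x)=\frac{e^{i|x|}}{|x|}.
\end{equation}
Its eigenvalues are $\Lambda_n$. We use the parameters
\begin{equation}
\rho=\frac N{|V|},\qquad \gamma=\frac{9N}{8R^2}=\frac{3\pi}2\rho R,\qquad
L=\min\left(\tfrac12\ln\gamma,\ \ln R\right),\qquad D=\frac{8\gamma}{3L},
\end{equation}
and the rescaled eigenvalues $w_n=(\Lambda_n+i)/D$.

Let $d\omega$ be the uniform probability measure on the unit sphere. For $f\in L^2(d\omega)$ put
\[
\mathcal Ef(x)=\int e^{i\omega\cdot x}f(\omega)\,d\omega,\qquad (Ef)_j=\mathcal Ef(x_j).
\]
The matrix $B=A+i$ is symmetric and obeys $B-B^\dagger=2iEE^\dagger$. Since $\Tr A=0$,
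\begin{equation}
\Im w_n\ge0,\qquad \sum_n\Im w_n=\frac ND=\frac{R^2L}3 .
\label{sumrule}
\end{equation}
For $\Im w>0$ and $z=D\bar w$, define
\begin{equation}
\mathcal R=(B-z)^{-1},\qquad W=\mathcal RE,\qquad S=1-2iE^\dagger W .
\end{equation}
The operator $S$ is the scattering matrix of a cloud of absorbing scatterers. Taking the imaginary part of $\langle v,(B-z)v\rangle$ gives
\begin{equation}
\|\mathcal R\|\le\frac1{|\Im z|},\qquad \|f\|^2-\|Sf\|^2=4|\Im z|\,\|Wf\|^2 .
\label{energy}
\end{equation}
Moreover, $\det S=\det(B^\dagger-z)/\det(B-z)$, and hence
\begin{equation}
U_N(w):=\frac1{R^2L}\sum_n\ln\left|\frac{w_n-\bar w}{w_n-w}\right|=-\frac{\ln|\det S|}{R^2L}.
\label{potential}
\end{equation}
The eigenvalue density in the upper half-plane is thus obtained by applying $-\Delta/2\pi$ to $U_N$. This link between resonances and absorption is standard \cite{fs97,fyodorov26}.

We will compare the cloud with Foldy's effective medium \cite{foldy45}. Let $T$ be the operator on $L^2(V)$ with kernel $\rho G(x-x')$. Regarding $\mathcal E$ as a map into $L^2(V)$, we have $T-T^\dagger=2i\rho\,\mathcal E\mathcal E^\dagger$. Set
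\begin{equation}
S_{\rm eff}=1-2i\rho\,\mathcal E^\dagger(T-z)^{-1}\mathcal E .
\end{equation}
Equation (\ref{energy}) remains true with $(B,E,S)$ replaced by $(T,\sqrt\rho\,\mathcal E,S_{\rm eff})$. By rotation invariance, $S_{\rm eff}$ acts on the spherical harmonics of degree $l$ as multiplication by a number $S_l$.

\section{Theory of the optically thick Green's matrix}
\label{theory}

All limits below are taken along a sequence of pairs $(N,R)$ such that, for some fixed $K$,
\begin{equation}
R\to\infty,\qquad \frac{\ln\gamma}{\ln\ln R}\to\infty,\qquad N\le R^K .
\label{regime}
\end{equation}
Define
\[
y(w)=\frac{\Im w}{|w|^2},\qquad \mathcal D=\{w:y(w)>1\}=\left\{w:\left|w-\tfrac i2\right|<\tfrac12\right\}.
\]
Our main result is the following.

\begin{theorem}
Assume (\ref{regime}).

(a) For every continuous $\varphi$ with compact support in $\{\Im w>0\}$,
\begin{equation}
\frac1{R^2L}\sum_n\varphi(w_n)\longrightarrow\int_{\mathcal D}\varphi(w)\,p(w)\,d^2w,\qquad p(w)=\frac1{\pi\sin^4(\arg w)},
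\label{law}
\end{equation}
in probability.

(b) For every $\epsilon>0$ and all large $R$, with probability at least $1-e^{-c\ln^2R}$, no $w_n$ lies in $\{\Im w\ge\epsilon,\ y(w)\le1-\epsilon\}$. Moreover, $\max_n\Im\Lambda_n/D\to1$ in probability.

(c) The probability measure $N^{-1}\sum_n(1+\Im\Lambda_n)\,\delta_{w_n}$ converges weakly, in probability, to the measure with density $3p(w)\Im w$ on $\mathcal D$. For every $\kappa>0$, the fraction of eigenvalues with $\Im\Lambda_n>-1+\kappa$ tends to zero in probability.
\end{theorem}

The proof rests on three propositions. The letters $c,C$ denote positive constants, which may depend on $K$ and on other parameters declared fixed. We write $X\prec Y$, or $Y\succ X$, if $X\le(\ln R)^CY$ for large $R$, and use $O_\prec$ accordingly. A quantity is \emph{negligible} if it is eventually smaller than every negative power of $\ln R$. By (\ref{regime}), $\gamma^{-c}$ and $e^{-cL}$ are negligible. We also put
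\begin{equation}
\xi=1+\frac{\sqrt\gamma}R,\qquad\text{so that}\qquad \frac\xi{\sqrt\gamma}\asymp e^{-L},\qquad \rho\le C\xi\sqrt\gamma .
\end{equation}

\begin{proposition}
\label{pA}
There is an event $\Omega$, independent of $w$ and of probability at least $1-e^{-c\ln^2R}$, with the following property. For fixed $\epsilon>0$, on $\Omega$ and uniformly in $\Im w\ge\epsilon$,
\[
\|S-S_{\rm eff}\|\prec e^{-L}.
\]
If $\xi\ge R^b$ for a fixed $b>0$, then $\|S-S_{\rm eff}\|\le R^{-1-c}$ on $\Omega$ for large $R$.
\end{proposition}

\begin{proposition}
\label{pB}
Write $y=y(w)$.

(i) Uniformly in $l$ and $\Im w\ge\epsilon$, we have $|S_l|\ge\frac12e^{-Ly}-O_\prec(1/R)$.

(ii) Fix $w$. Let $l/R\to\lambda>0$ with $\lambda\ne1$, and put $t=\sqrt{(1-\lambda^2)_+}$. Then $|S_l|=e^{-Lyt+o(L)}+O_\prec(1/R)$.

(iii) If in addition $yt>1$ and $L=\ln R$, then $|S_l|\ge1/R$ for large $R$.
\end{proposition}

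Here $2Rt$ is the length of the chord with impact parameter $l$.

Let $\Pi$ be the projection on the harmonics with $l\le2R$. Its rank is of order $R^2$. We have $\mathcal EY_{lm}=i^lj_l(|x|)Y_{lm}(x/|x|)$, and $|j_l(r)|\le r^l/(2l+1)!!\le(e/4)^l$ for $r\le R<l/2$. Therefore
\begin{equation}
S=\Pi S\Pi+(1-\Pi)+O(e^{-cR})\quad\text{in trace norm}.
\label{trunc}
\end{equation}
Let $s_i\le1$ be the singular values of $\Pi S\Pi$ on the range of $\Pi$, and let $\mathcal N(\eta)=\#\{i:s_i\le\eta\}$.

\begin{proposition}
\label{pC}
For fixed $w$, large $R$ and all $0<\eta\le1/4$,
\[
\E\left[1_\Omega\,\mathcal N(\eta)^2\right]\le(\xi\ln R)^C\,R^4\sqrt\gamma\,\eta .
\]
\end{proposition}

The event $\Omega$ is constructed in Appendix~\ref{appA}. The three propositions are proved in Appendices~\ref{appB}, \ref{appC} and \ref{appD}, respectively. We now deduce the theorem from them.

\section{Spectrum of the random Green's matrix}

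\subsection{Borderline of the eigenvalue domain}

Let $\Im w\ge\epsilon$ and $y\le1-\epsilon$. Since $1/R\le e^{-L}$, Proposition~\ref{pB}(i) gives $|S_l|\ge\frac14e^{-(1-\epsilon)L}$ for all $l$. On $\Omega$ this exceeds $\|S-S_{\rm eff}\|$, because $e^{-\epsilon L}$ is negligible. Thus $S$ is invertible, and $w$ is not one of the $w_n$ by (\ref{potential}). This holds for all such $w$ at once and proves the first assertion of (b).

Since $y(w)\le1/\Im w$, it follows that $\max_n\Im w_n\le1+o(1)$ in probability. The matching lower bound follows from (a), proved below.

The borderline is therefore a circle, with diameter
\begin{equation}
D=\frac{16\gamma}{3\ln\gamma}\quad(\gamma\le R^2),\qquad D=\frac{8\gamma}{3\ln R}\quad(\gamma\ge R^2).
\end{equation}
The low-density borderline of Ref.~\cite{gs11} is $|\Lambda|^2=2\gamma\,h[-8\gamma\Im\Lambda/(3|\Lambda|^2)]$, where $\ln h(-x)\sim2x$ as $x\to\infty$. To leading logarithmic order it gives the first diameter. That formula was proposed for $\rho\lambda_0^3\lesssim10$, with $\lambda_0$ the wavelength, and we see that its leading order remains correct up to $\rho\lambda_0^3\sim k_0R$. The infinite-density line of Ref.~\cite{gs11} gives the second diameter.

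\subsection{Eigenvalue density}

Fix $w$. We first show that, in probability,
\begin{equation}
U_N(w)\to U(y):=\int_0^1\min(yt,1)\,2t\,dt=
\begin{cases}2y/3,&y\le1,\\ 1-1/(3y^2),&y\ge1.\end{cases}
\label{Ulim}
\end{equation}
It suffices to consider subsequences along which $\ln\xi/\ln R\to b\in[0,\infty)$. Then $\ln\xi=(b+o(1))L$, because either $\xi\le2$ or $L=\ln R$.

Put $\tau_i=-L^{-1}\ln s_i$. By Weyl's inequality, the ordered $s_i$ differ by at most $\|S-S_{\rm eff}\|$ from the ordered numbers $|S_l|$, $l\le2R$, each repeated $2l+1$ times. An error $O_\prec(e^{-L})$ in $s_i$ changes $\min(\tau_i,1)$ by $o(1)$, uniformly. Propositions~\ref{pA} and \ref{pB}(ii) and bounded convergence thus give, on $\Omega$,
\begin{equation}
\frac1{R^2}\sum_i\min(\tau_i,1)\to\int_0^1\min\left(y\sqrt{1-\lambda^2},1\right)2\lambda\,d\lambda=U(y).
\label{capped}
\end{equation}
Proposition~\ref{pC} and the Cauchy--Schwarz inequality give, uniformly in $\tau\ge1$,
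\[
\E\left[1_\Omega\,\#\{i:\tau_i\ge\tau\}\right]\le R^2\exp\left\{\tfrac12L\,[1+Cb+o(1)-\tau]\right\}.
\]
Integrating over $\tau$, we find that for each $\tau_*>1+Cb$,
\begin{equation}
R^{-2}\sum_i(\tau_i-\tau_*)_+\to0\quad\text{in probability}.
\label{tail}
\end{equation}

If $b=0$, we let $\tau_*\downarrow1$ and obtain (\ref{tail}) with $\tau_*=1$. If $b>0$, then $L=\ln R$ eventually. By Proposition~\ref{pB}(ii) and (iii), all but $o(R^2)$ of the $|S_l|$, counted with multiplicity, are at least $1/R$. By the second part of Proposition~\ref{pA}, all but $o(R^2)$ of the $\tau_i$ are then at most $1+o(1)$. Together with (\ref{tail}) for one admissible $\tau_*$, this again gives (\ref{tail}) with $\tau_*=1$.

Hence $R^{-2}\sum_i\tau_i\to U(y)$. Proposition~\ref{pC} also shows that $\min_is_i\ge R^{-C}$ with probability tending to one. In that case (\ref{trunc}) implies $\ln|\det S|=\sum_i\ln s_i+o(1)$. This proves (\ref{Ulim}).

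Let $\mathcal C$ be a compact subset of the open upper half-plane. The $n$th term of the sum in (\ref{potential}) satisfies
\[
\ln\left|\frac{w_n-\bar w}{w_n-w}\right|=\frac12\ln\left(1+\frac{4\Im w\Im w_n}{|w-w_n|^2}\right)\le\ln\left(1+\frac{2\Im w}{|w-w_n|}\right).
\]
Its $L^2(\mathcal C)$ norm is at most $C\Im w_n$: use the middle expression when $\Im w_n$ is small, and the last one otherwise. By (\ref{sumrule}), $U_N$ is bounded in $L^2(\mathcal C)$ by a deterministic constant. Uniform integrability then turns (\ref{Ulim}) into $\E\int_{\mathcal C}|U_N-U|\,d^2w\to0$.

We may therefore apply $-\Delta/2\pi$ in the sense of distributions. The function $U$ is continuously differentiable, and $y=\Im(-1/w)$ is harmonic with $|\nabla y|=|w|^{-2}$. Thus
\[
-\frac1{2\pi}\Delta\,U(y(w))=-\frac{U''(y)}{2\pi|w|^4}=\frac{1_{\mathcal D}(w)\,|w|^4}{\pi(\Im w)^4}.
\]
This proves (a) for smooth $\varphi$. The mass bound (\ref{sumrule}) extends it to continuous $\varphi$.

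The density $p$ is positive everywhere in $\mathcal D$. The hole seen at finite size in Ref.~\cite{gs11}, and the collapse onto a line discussed there, therefore do not persist on the scale $D$ in the limit (\ref{regime}). Integrating $p$ over $\operatorname{Re}w$ gives a marginal that behaves as $(2/5\pi)(\Im w)^{-3/2}$ for small $\Im w$.

\subsection{Subradiant eigenvalues}

Let $\pi_N$ be the measure in (c). It equals $3(R^2L)^{-1}\sum_n\Im w_n\,\delta_{w_n}$. In polar coordinates,
\[
\int_{\mathcal D}3p(w)\Im w\,d^2w=\frac3\pi\int_0^\pi\frac{d\phi}{\sin^3\phi}\int_0^{\sin\phi}r^2dr=1 .
\]
No mass is lost in the limit, so (a) implies the weak convergence of $\pi_N$. For any $\epsilon>0$,
\[
\frac1N\#\{n:1+\Im\Lambda_n>\kappa\}\le\frac1\kappa\,\pi_N\{\Im w\le\epsilon\}+\frac1{\epsilon D}.
\]
Letting first $R\to\infty$ and then $\epsilon\to0$ completes the proof of the theorem. \qed

\section{Conclusion}

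Under condition (\ref{regime}), we have obtained the borderline and the eigenvalue density of the scalar Green's matrix in a sphere directly from the random positions. Of the order of $(k_0R)^2L$ eigenvalues fill a disk of diameter $D$ according to (\ref{law}). Asymptotically they carry the whole decay rate of the cloud, whereas all but $o(N)$ eigenvalues approach the line $\Im\Lambda=-1$.

The theorem gives no rate of convergence. It does not resolve the strip $\Im\Lambda=o(D)$, which contains the proximity resonances of close pairs \cite{rusek00}. Other shapes of the cloud and vector waves are left open.

\appendix

\section{Sampling of wave fields by random points}
\label{appA}

We use a Hilbert space $\X$ of functions on $\mathbb R^3$ adapted to the sphere $|k|=1$, in the spirit of Ref.~\cite{ah76}:
\[
\|\Phi\|_\X^2=\int m(k)\,|\hat\Phi(k)|^2\frac{d^3k}{(2\pi)^3},\qquad m(k)=\big(1+R\,\big||k|-1\big|\big)(1+|k|)^{10}.
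\]
The dual norm $\|\cdot\|_*$ has weight $1/m$. Both norms are translation invariant, and $\|\cdot\|_*\le\|\cdot\|_2\le\|\cdot\|_\X$. The Cauchy--Schwarz inequality gives
\begin{equation}
|\Phi(x)|^2+|\nabla\Phi(x)|^2+|\nabla^2\Phi(x)|^2\le K_0\|\Phi\|_\X^2,\qquad K_0=C\,\frac{\ln R}R .
\label{point}
\end{equation}
Put
\[
Q\Phi=\min(|\Phi|^2,|\nabla\Phi|^2),\qquad V'=\{|x|\le R-2\},\qquad \delta=\gamma^{-1/2},\qquad \delta'=\gamma^{-1/3}.
\]
Let $I_d$ be the set of $j$ such that $r_{jk}<d$ for some $k\ne j$.

\begin{lemma}
\label{sample}
On an event $\Omega$ of probability at least $1-e^{-c\ln^2R}$, the following hold for all $\|\Phi\|_\X\le1$, $d\in\{\delta,\delta'\}$, $r_0\le1$ and $s\in\{1,2\}$:
\begin{align}
\sum_j\left(|\Phi(x_j)|^2+|\nabla\Phi(x_j)|^2\right)&\prec\rho,\label{S1}\\
\Big\|\sum_j\Phi(x_j)\delta_{x_j}-\rho1_V\Phi\Big\|_*&\prec\rho\gamma^{-1/2},\label{S2}\\
\Big|\sum_{x_j\in V'}Q\Phi(x_j)-\rho\int_{V'}Q\Phi\Big|&\prec\rho\gamma^{-1/2},\label{S3}\\
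\sum_{j\in I_d}|\Phi(x_j)|^2&\prec\rho\,(\rho d^3+1/\gamma),\label{S4}\\
\max_j\sum_{k:\,d\le r_{jk}\le r_0}r_{jk}^{-s}&\prec d^{-s}+\rho r_0^{3-s}.\label{S5}
\end{align}
\end{lemma}

\begin{proof}
We follow Rudelson's argument \cite{rudelson99}. For a fixed set $\mathcal O\subset V$, consider the positive form $P_x(\Phi)=1_{\mathcal O}(x)(|\Phi(x)|^2+|\nabla\Phi(x)|^2)$. Let $q_x$ be Hermitian forms with $|q_x(\Phi)|\le P_x(\Phi)$. As operators on $\X$, $P_x$ has rank at most $4$ and norm at most $K_0$, and $q_x^2\le K_0P_x$. With $\phi(t)=t$ or $|t|$, set
\[
Z=\sup_{\|\Phi\|_\X\le1}\Big|\sum_j\big[\phi(q_{x_j}(\Phi))-\E\,\phi(q_{x_j}(\Phi))\big]\Big|,\qquad \Sigma=\Big\|\E\sum_jP_{x_j}\Big\|.
\]
Take $n=\ln^2R\ge\ln4N$. Symmetrization and the contraction principle (Theorem 4.12 of Ref.~\cite{lt91}) give the first inequality below, with independent random signs $\varepsilon_j$. The noncommutative Khintchine inequality, applied in dimension at most $4N$ as in Ref.~\cite{rudelson99}, gives the second:
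\[
(\E Z^n)^{1/n}\le4\Big(\E\Big\|\sum_j\varepsilon_jq_{x_j}\Big\|^n\Big)^{1/n}\le C\sqrt{nK_0\Sigma_n},\qquad \Sigma_n=\Big(\E\Big\|\sum_jP_{x_j}\Big\|^n\Big)^{1/n}.
\]
The choice $q=P$ yields $\Sigma_n\le\Sigma+C\sqrt{nK_0\Sigma_n}$, so $\Sigma_n\le C(\Sigma+nK_0)$. By Markov's inequality, with probability at least $1-e^{-n}$,
\begin{equation}
Z\prec\sqrt{\Sigma/R}+1/R .
\label{Z}
\end{equation}
We always have $\Sigma\le\rho$, and $\sqrt{\rho/R}+1/R\asymp\rho\gamma^{-1/2}$. This proves (\ref{S1}) and, by polarization, (\ref{S2}). It also proves (\ref{S3}), since $2\min(a,b)=a+b-|a-b|$.

For (\ref{S4}), divide the indices into two classes according to one binary digit. Condition on the points of one class, on the event that they satisfy (\ref{S1}). Let $\mathcal O$ be their $d$-neighborhood in $V$, and apply (\ref{Z}) to the other class. Integrating (\ref{S1}) over translations of $\Phi$ by vectors shorter than $d$ shows that $\Sigma\prec\rho^2d^3$. The sum over the points in $\mathcal O$ is thus $\prec\rho^2d^3+1/R$. Any two indices differ in some digit, so summing over the $O(\ln N)$ choices gives (\ref{S4}).

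Finally, by the Chernoff bound, each ball of dyadic radius $r\in[\delta,2]$ around each $x_j$ contains at most $C(\ln^2R+\rho r^3)$ points, with the required probability. Summing over dyadic shells gives (\ref{S5}).
\end{proof}

For $v\in\mathbb C^N$ write $\sigma_v=\sum_jv_j\delta_{x_j}$. The dual form of (\ref{S1}) is
\begin{equation}
\|\sigma_v\|_*\prec\sqrt\rho\,\|v\|.
\label{S1dual}
\end{equation}

The next lemma shows that a wave and its gradient cannot avoid each other.

\begin{lemma}
\label{overlap}
For $\Phi\in\X$ and $0<\kappa<1$,
\[
\int_V|\Phi|^2\le C\kappa^{-7}\int_{V'}Q\Phi+C\left(\kappa^2+R^{-1/2}\right)\|\Phi\|_\X^2 .
\]
\end{lemma}

\begin{proof}
Let $q$ be a lattice unit cube inside $V'$, and put $K_q=\|\Phi\|_{C^3(q)}$. Suppose that $|\Phi|>\kappa K_q+|(\Delta+1)\Phi|$ at some point of $q$. At that point $|\Delta\Phi|>\kappa K_q$, so $|\partial_\alpha^2\Phi|>\kappa K_q/3$ for some $\alpha$. On a subcube of side $c\kappa$ we then have $|\Phi|\ge\kappa K_q/2$ and $\operatorname{Re}(e^{i\beta}\partial_\alpha^2\Phi)\ge\kappa K_q/6$, with a constant phase $\beta$. Integrating in the direction $\alpha$ shows that $|\partial_\alpha\Phi|\ge c\kappa^2K_q$ on half of this subcube. Hence $\int_qQ\Phi\ge c\kappa^7K_q^2\ge c\kappa^7\int_q|\Phi|^2$.

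If there is no such point, then $\int_q|\Phi|^2\le2\kappa^2K_q^2+2\int_q|(\Delta+1)\Phi|^2$. We sum over the cubes, using $\sum_qK_q^2\le C\|\Phi\|_{H^5}^2\le C\|\Phi\|_\X^2$ and $\|(\Delta+1)\Phi\|_2^2\le\|\Phi\|_\X^2/R$.

The rest of $V$ lies in the shell $R-4\le|x|\le R$. Put $\hat\Phi_k(\omega)=\hat\Phi(k\omega)$ for $k>0$, so that $\Phi(x)=C\int_0^\infty k^2(\mathcal E\hat\Phi_k)(kx)\,dk$. Landau's bound $|J_\nu(r)|\le0.79\,r^{-1/3}$ \cite{landau00} gives $|rj_l(r)|\le r^{1/6}$ for all $l$. Expanding in spherical harmonics, we obtain
\[
\|\Phi\|_{L^2(|x|=r)}\le Cr^{1/6}\int_0^\infty k^{7/6}\|\hat\Phi_k\|\,dk\le Cr^{1/6}\left(\frac{\ln R}R\right)^{1/2}\|\Phi\|_\X .
\]
The shell therefore contributes at most $CR^{-1/2}\|\Phi\|_\X^2$.
\end{proof}

\section{Derivation of the effective medium approximation}
\label{appB}

In this Appendix we prove Proposition~\ref{pA}. Let $\theta$ be a smooth radial cutoff, equal to $1$ for $|x|\le\frac12$ and to $0$ for $|x|\ge1$. For $R^{-1/100}\le r_0\le1$ put
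\[
G_0=\theta(x/r_0)\,G,\qquad G_1=\Theta(|x|)\,G,\qquad \Theta(|x|)=[1-\theta(x/r_0)]\,\theta(x/4R).
\]
Then $G=G_0+G_1$ for $0<|x|\le2R$, the function $G_1$ vanishes near the origin, and $\|G_0\|_1\le Cr_0^2$.

We have $\hat G_1(k)=(4\pi/|k|)\int_0^\infty e^{ir}\sin(|k|r)\,\Theta(r)\,dr$. We integrate by parts, using $\|(r\Theta)''\|_1\le C$ for $|k|\le\frac12$, $\|\Theta'\|_1\le C$ for $\frac12\le|k|\le2$, and $\|\Theta^{(10)}\|_1\le Cr_0^{-9}$ for $|k|\ge2$. Together with $\|\Theta\|_1\le4R$, this gives
\[
|\hat G_1(k)|\le\frac{CR}{1+R\,||k|-1|}\quad(|k|\le2),\qquad |\hat G_1(k)|\le Cr_0^{-9}|k|^{-11}\quad(|k|\ge2).
\]
Consequently
\begin{equation}
\|G_1*\sigma\|_\X\le CRr_0^{-9}\|\sigma\|_*,\qquad \|G_1*\sigma\|_\X\le CR\,\|\sigma\|_2 .
\label{G1}
\end{equation}

Let $\|f\|=1$ and $\Phi_f=\theta_R\,\mathcal Ef$, where $\theta_R(x)=\theta(x/2R)$. Then $\Phi_f=\mathcal Ef$ on $V$, and $\hat\Phi_f(k)=\int\hat\theta_R(k-\omega)f(\omega)\,d\omega$. Since $\int|\hat\theta_R(k-\omega)|\,d\omega\le CR$ and $\int m(k)|\hat\theta_R(k-\omega)|\,d^3k\le C$, the Cauchy--Schwarz inequality gives $\|\Phi_f\|_\X\le C\sqrt R$.

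We now work on $\Omega$. Note that $1/|z|\le1/|\Im z|\prec1/\gamma$. Let $v_0=(T-z)^{-1}\mathcal Ef$, extended by zero outside $V$, and let $u=\Phi_f-\rho\,G_1*v_0$. On $V$ we have $u+zv_0=\rho\,G_0*v_0$. Therefore
\begin{equation}
\|v_0\|_2\prec\frac{\sqrt R}\gamma,\qquad \|u\|_\X\prec\sqrt R,\qquad \|u+zv_0\|_{L^2(V)}\prec\frac{r_0^2}{\sqrt R}.
\label{u}
\end{equation}

Define a trial vector by $v_j=-u(x_j)/z$ for $j\notin I_\delta$, and $v_j=0$ otherwise. By (\ref{S1}), $\|v\|\prec\gamma^{-1/2}$. Write $\sigma_v-\rho v_0=\sigma'+\sigma''$, where
\[
\sigma'=\sigma_v+\rho1_Vu/z,\qquad \sigma''=-\rho1_V(u+zv_0)/z .
\]
We have $\rho\delta^3\asymp1/(R\sqrt\gamma)\le\min(\gamma^{-1/2},\xi/\gamma)$. Equations (\ref{S2}), (\ref{S4}) and (\ref{u}) then give
\[
\|\sigma'\|_*\prec(R\gamma)^{-1/2},\qquad \|\sigma''\|_2\prec\xi r_0^2(R\gamma)^{-1/2}.
\]
The residual of the trial vector is exactly
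\[
[(B-z)v-Ef]_j=[G_1*(\sigma'+\sigma'')](x_j)-1_{j\in I_\delta}\,u(x_j)+\Big[iv_j+\sum_{k\ne j}G_0(x_j-x_k)v_k\Big].
\]
We estimate the norms of the three terms in $\mathbb C^N$. The first is $\prec r_0^{-9}+\xi r_0^2$, by (\ref{S1}) and (\ref{G1}). The second is $\prec\sqrt\xi$, by (\ref{S4}). In the third only distances $r_{jk}\ge\delta$ occur, so (\ref{S5}) and the Schur test bound it by $O_\prec[(\sqrt\gamma+\rho r_0^2)\|v\|]=O_\prec(1+\xi r_0^2)$.

Put $\zeta=r_0^{-9}+\sqrt\xi+\xi r_0^2$. Applying $\mathcal R$ to the residual and using (\ref{S1dual}), we obtain
\begin{equation}
\|Wf-v\|\prec\zeta/\gamma,\qquad \|\sigma_{Wf}-\rho v_0\|_*\prec\zeta\,(R\gamma)^{-1/2}.
\label{approx}
\end{equation}
The matrix element $\langle f',(S-S_{\rm eff})f\rangle$ is $-2i$ times the pairing of $\Phi_{f'}$ with $\sigma_{Wf}-\rho v_0$. Hence $\|S-S_{\rm eff}\|\prec\zeta/\sqrt\gamma$.

For $r_0=1$ we have $\zeta\le3\xi$, which gives the first claim. If $\xi\ge R^b$, the choice $r_0=R^{-\min(b,1)/100}$ gives $\zeta\le3\xi r_0^2$. Since $\xi/\sqrt\gamma\asymp1/R$ in this case, the second claim follows. \qed

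\section{Solution for the homogeneous sphere}
\label{appC}

Here we prove Proposition~\ref{pB}. Put $\nu=l+\frac12$, $\psi(r)=rj_l(r)$ and $H(r)=rh_l^{(1)}(r)=\sqrt{a(r)}\,e^{i\vartheta(r)}$. The Wronskian relation reads $\vartheta'=1/a$. Besides $\psi^2\le r^{1/3}$, we use three classical facts.
\begin{enumerate}
\item The function $a$ is nonincreasing, and $1\le a(r)\le r/\sqrt{r^2-\nu^2}$ for $r>\nu$ (Sec.~13.74 of Ref.~\cite{watson}).
\item As $\nu\to\infty$, $a(r)\sim r/\sqrt{r^2-\nu^2}$, locally uniformly in $r/\nu>1$ (Debye's formula, Sec.~10.19 of Ref.~\cite{dlmf}).
\item For $r\le\nu$, $|J_\nu(r)|\le\exp[-\frac13\nu(1-r^2/\nu^2)^{3/2}]$ (a consequence of Eq.~10.14.5 of Ref.~\cite{dlmf}).
\end{enumerate}

Let $\mu=4\pi\rho/z=L/(R\bar w)$. Then $|\mu|\le L/(\epsilon R)$ and $\Im\mu=Ly/R$. Let $g_r$ be the operator on $L^2(0,r)$ with kernel $i\psi(r_<)H(r_>)$. Its imaginary part is $|\psi\rangle\langle\psi|\ge0$. The partial wave expansion of $G$ gives $S_l=s(R)$, where
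\[
s(r)=1-2i\,\langle\psi,(g_r-1/\mu)^{-1}\psi\rangle .
\]
As in (\ref{energy}),
\begin{equation}
|s(r)|\le1,\qquad |s(r)-1|\le\frac{2L}{\epsilon R}\int_0^r\psi^2 .
\label{born}
\end{equation}
The number $s(r)$ is the scattering coefficient of the potential $-\mu1_{(0,r)}$. It obeys the variable phase equation \cite{calogero}
\begin{equation}
s'=\frac{i\mu}2(\bar H+sH)^2=i\mu as+\frac{i\mu a}2\left(e^{-2i\vartheta}+s^2e^{2i\vartheta}\right).
\label{riccati}
\end{equation}

Let $r_1=\min(R,\nu+R^{1/2})$. By fact 3, $\psi^2\le Ce^{-cR^{1/4}}$ for $r\le\min(R,\nu-R^{1/2})$. Thus $\int_0^{r_1}\psi^2\le CR^{5/6}$, and $s(r_1)=1+o(1)$ by (\ref{born}). This settles the case $r_1=R$.

If $r_1<R$, define on $[r_1,R]$
\[
Y=s+\frac{\mu a^2}4\left(e^{-2i\vartheta}-s^2e^{2i\vartheta}\right).
\]
The oscillating terms of (\ref{riccati}) cancel in $Y'$, and we are left with
\begin{equation}
Y'-i\mu aY=-\frac i4\mu^2a^3e^{-2i\vartheta}+O\left(|\mu|\,|(a^2)'|+|\mu|^2a^3|s|\right).
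\label{Y}
\end{equation}
Let $r_2=\min(R,\nu+R/\ln^4R)$. On $[r_1,r_2]$, fact 1 gives $a^2\le R^{1/2}$ and $|\mu|\int a=o(1)$. There, both $|Y-s|$ and the integral of the modulus of the right side of (\ref{Y}) are $o(1)$. On $(r_2,R]$ we have $a\le\ln^2R$, and both quantities are $O_\prec(1/R)$. Since $\Im\mu>0$, variation of constants yields
\begin{equation}
|s(r)|=(1+o(1))\exp\Big(-\Im\mu\int_{r_1}^ra\Big)+O_\prec(1/R),\qquad r_1\le r\le R,
\label{beer}
\end{equation}
uniformly in $l$ and $\Im w\ge\epsilon$. Fact 1 gives $\int_{r_1}^Ra\le\sqrt{R^2-\nu^2}$, which proves (i). Fact 2 and Fatou's lemma give the matching lower bound $Rt-o(R)$, which proves (ii).

For (iii), take $\kappa>0$ so small that $y\sqrt{(1-\kappa)^2-\lambda^2}>1$. By (\ref{beer}), $|s|$ and $|Y|$ are $O_\prec(1/R)$ on $[(1-\kappa)R,R]$, and $a$ is bounded there. We apply variation of constants to (\ref{Y}) on this interval and estimate each contribution to $Y(R)$.

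The initial value contributes $O_\prec(R^{-1-\kappa y})$. The term with $|s|$ contributes $O_\prec(R^{-2})$. So does the oscillating term, after one integration by parts using $\vartheta'=1/a$. By facts 1 and 2, the term with $(a^2)'$ contributes at most $(C\kappa+o(1))|\mu|$. As $\kappa$ is arbitrary, $Y(R)=o(|\mu|)$. Hence $|S_l|=(1+o(1))\,|\mu|\,a(R)^2/4\ge1/R$. \qed

\section{Small singular values of the scattering matrix}
\label{appD}

In this Appendix we prove Proposition~\ref{pC}. We fix $w$, so that $|z|\asymp\gamma/L$, and use the notation of Appendix~\ref{appB} with $r_0=1$.

\subsection{The field acting on a scatterer}

Let $W_j$ be the $j$th row of $W$. For $x$ near $x_j$, the field acting on scatterer $j$ is
\begin{equation}
F_j(x)f=\mathcal Ef(x)-\sum_{k\ne j}G(x-x_k)W_kf=\Psi(x)-\sum_{k\ne j}G_0(x-x_k)W_kf,
\label{F}
\end{equation}
where $\Psi=\Phi_f-G_1*\sigma_{Wf}$. We write $F_{j\alpha}$ for the row vector $\partial_\alpha F_j(x)|_{x=x_j}$. On $\Omega$ and for $\|f\|=1$, Eqs.~(\ref{energy}), (\ref{point}), (\ref{S4}), (\ref{G1}) and (\ref{approx}) give
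\begin{equation}
\|Wf\|\prec\gamma^{-1/2},\quad \|W_j\|\prec\frac\xi\gamma,\quad \sum_j|zW_jf+u(x_j)|^2\prec\xi^2,\quad \|\Psi-u\|_\X\prec\xi\sqrt{\frac R\gamma}.
\label{Wb}
\end{equation}
In particular, $\|\Psi\|_\X\prec\sqrt R$. Let $J=\{j\notin I_{\delta'}:x_j\in V'\}$. By (\ref{F}), (\ref{S1}), (\ref{S5}) and the Schur test,
\begin{equation}
\sum_{j\in J}\sum_\alpha|F_{j\alpha}f-\partial_\alpha u(x_j)|^2\prec\xi^2+\frac{(\gamma^{2/3}+\rho)^2}\gamma\prec\xi^2+\gamma^{1/3}.
\label{Fb}
\end{equation}

Suppose now that $\|f\|=1$ and $\|Sf\|\le\frac12$. Then $\|S_{\rm eff}f\|\le\frac23$, and the analogue of (\ref{energy}) gives $4|\Im z|\,\rho\|v_0\|_2^2\ge\frac59$. By (\ref{u}), $\int_V|u|^2\ge cR/L$, while $\|u\|_\X^2\prec R$. Lemma~\ref{overlap}, with $\kappa$ a suitable negative power of $\ln R$, yields $\int_{V'}Qu\succ R$.

Equations (\ref{S3}) and (\ref{S4}) then give $\sum_{j\in J}Qu(x_j)\succ\gamma$, because their errors are $O_\prec(\sqrt\gamma+\gamma/R)$. The errors $\xi^2$ and $\gamma^{1/3}$ in (\ref{Wb}) and (\ref{Fb}) are also negligible multiples of $\gamma$. Since $\min(|a|,|b|)$ is Lipschitz in $(a,b)$, we conclude that on $\Omega$
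\begin{equation}
\sum_{j\in J}\min\Big(|zW_jf|^2,\ \sum_\alpha|F_{j\alpha}f|^2\Big)\succ\gamma,\qquad\text{uniformly for }\|f\|=1,\ \|Sf\|\le\tfrac12 .
\label{trans}
\end{equation}

\subsection{Lower bound on the first derivatives}

From now on we restrict $E$, $W$ and $F_j$ to the range of $\Pi$, and use the basis of real spherical harmonics. With $\mathcal J=\operatorname{diag}[(-1)^l]$ we have $E^T=\mathcal JE^\dagger$. The matrix
\[
M=\mathcal J\,\Pi S\Pi=\mathcal J-2iE^T\mathcal RE
\]
is therefore symmetric, and its singular values are the $s_i$.

Let $\partial_{j\alpha}$ be the derivative in the coordinate $\alpha$ of $x_j$. Then $\partial_{j\alpha}B=e_jg_{j\alpha}^T+g_{j\alpha}e_j^T$, where $e_j$ is a coordinate vector, $(g_{j\alpha})_k=\partial_\alpha G(x_j-x_k)$ for $k\ne j$, and $(g_{j\alpha})_j=0$. It follows that
\begin{equation}
\partial_{j\alpha}M=-2i\left(W_j^TF_{j\alpha}+F_{j\alpha}^TW_j\right),\qquad \partial_{j\alpha}W=\mathcal R\left(e_jF_{j\alpha}-g_{j\alpha}W_j\right).
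\label{dM}
\end{equation}

Let $P$ be the spectral projection of $M^\dagger M$ on $[0,\eta^2]$, and let $f_1,\dots,f_{\mathcal N(\eta)}$ be an orthonormal basis of its range. By (\ref{trunc}) and $\eta\le\frac14$, each $f_i$ satisfies the hypothesis of (\ref{trans}). For row vectors $a,b$,
\[
\|a^Tb+b^Ta\|_\HS^2=2\|a\|^2\|b\|^2+2|\langle a,b\rangle|^2\ge2\|a\|^2\|b\|^2 .
\]
Using this, then the Cauchy--Schwarz inequality in $j$, and then (\ref{trans}), we find on $\Omega$
\begin{equation}
\sum_{j\in J}\sum_\alpha\|P^T(\partial_{j\alpha}M)P\|_\HS^2\ge\frac8{|z|^2}\sum_{j\in J}\Big[\sum_i\min\Big(|zW_jf_i|^2,\sum_\alpha|F_{j\alpha}f_i|^2\Big)\Big]^2\succ\frac{\mathcal N(\eta)^2}N .
\label{lower}
\end{equation}

\subsection{Upper bound on the second derivatives}

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
\[
\chi_j=\chi(R-|x_j|)\prod_{k\ne j}\chi(r_{jk}/\delta),\qquad Z_{j\alpha}=\chi_j\,\partial_{j\alpha}M,\qquad \mathcal L=\sum_{j,\alpha}\partial_{j\alpha}Z_{j\alpha}.
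\]
Then $\chi_j=1$ for $j\in J$, and $\chi_j=0$ for $j\in I_\delta$. We write $\prec_\xi$ for an inequality up to a power of $\xi\ln R$. We claim that
\begin{equation}
\E\|\mathcal L\|_\HS^2\prec_\xi N/\gamma^2 .
\label{upper}
\end{equation}

Two integrations by parts give
\begin{equation}
\E\|\mathcal L\|_\HS^2=\E\sum_{j\alpha,k\beta}\langle\partial_{k\beta}Z_{j\alpha},\partial_{j\alpha}Z_{k\beta}\rangle_\HS\le\E\sum_{j,k\notin I_\delta}\sum_{\alpha,\beta}\|\partial_{k\beta}Z_{j\alpha}\|_\HS^2 .
\label{bochner}
\end{equation}
There are no boundary terms. Indeed, each term is integrated by parts only in $x_j$ and $x_k$, and the cutoffs keep these points away from $\partial V$ and from all other points.

The last sum in (\ref{bochner}) is always at most $R^C$, by (\ref{dM}) and $\|\mathcal R\|\le1$. The complement of $\Omega$ thus contributes less than any power of $1/R$. We work on $\Omega$, with $j,k\notin I_\delta$.

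Equations (\ref{F}), (\ref{point}), (\ref{S5}) and (\ref{Wb}) give $\|F_{j\alpha}\|\prec_\xi1$. The matrix with rows $g_{j\alpha}^T$, $j\notin I_\delta$, has norm $\prec\gamma$. To see this, note that its $G_1$ part has norm $\prec\rho R$ by (\ref{S1}), (\ref{S1dual}) and (\ref{G1}), and its $G_0$ part has norm $\prec\delta^{-2}+\rho$ by (\ref{S5}). Equation (\ref{dM}) now gives
\begin{equation}
\|\partial_{j\alpha}M\|_\HS\prec_\xi\frac1\gamma,\qquad \|\partial_{k\beta}W\|_\HS\prec_\xi\frac1\gamma,\qquad \sum_{j\notin I_\delta}\|g_{j\alpha}^T\,\partial_{k\beta}W\|^2\prec_\xi1 .
\label{firstb}
\end{equation}

Next, $\partial_{k\beta}F_{j\alpha}=-g_{j\alpha}^T\partial_{k\beta}W+\Xi_{jk}$, where we suppress $\alpha,\beta$ in the last term. It equals $\partial_\alpha\partial_\beta G(x_j-x_k)W_k$ for $k\ne j$, and $\partial_\alpha\partial_\beta F_j(x)|_{x=x_j}$ for $k=j$. Hence
\[
\|\Xi_{jk}\|\prec_\xi\frac{r_{jk}^{-1}+r_{jk}^{-3}}\gamma\,1_{r_{jk}\ge\delta}\quad(k\ne j),\qquad
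\|\Xi_{jj}\|\prec_\xi1+\frac1\gamma\sum_{k:\,\delta\le r_{jk}\le1}r_{jk}^{-3}.
\]
For each $j$, the expected sum over $k$ of the squares of these right sides is at most
\[
C+C\gamma^{-2}\left(\rho R+\rho\delta^{-3}+\rho^2\ln^2\gamma\right)\prec_\xi1 .
\]
Differentiating the first formula of (\ref{dM}) gives
\[
\|\partial_{k\beta}\partial_{j\alpha}M\|_\HS\le4\|\partial_{k\beta}W_j\|\,\|F_{j\alpha}\|+4\|W_j\|\,\|\partial_{k\beta}F_{j\alpha}\| .
\]
By the preceding bounds, the second derivatives of $M$ contribute $\prec_\xi N/\gamma^2$ to (\ref{bochner}).

It remains to differentiate the cutoffs. Let $n_j$ be the number of other points within $2\delta$ of $x_j$. Then $\sum_{k,\beta}|\partial_{k\beta}\chi_j|^2\le C(1+n_j^2/\delta^2)$. The expectation of this bound is at most $C(1+\rho\delta)\le C\xi$. By (\ref{firstb}), these terms also contribute $\prec_\xi N/\gamma^2$. This proves (\ref{upper}).

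\subsection{Integration by parts}

Introduce the Hermitian matrices
\[
\mathcal H=\begin{pmatrix}0&M\\M^\dagger&0\end{pmatrix},\qquad \mathcal F=\arctan(\mathcal H/\eta).
\]
In an eigenbasis of $\mathcal H$, with eigenvalues $h_a$, any first derivative $\partial$ satisfies
\[
\Tr[\partial\mathcal H\,\partial\mathcal F]=\sum_{a,b}\frac{\arctan(h_a/\eta)-\arctan(h_b/\eta)}{h_a-h_b}\,|(\partial\mathcal H)_{ab}|^2 ,
\]
where the quotient is read as a derivative if $h_a=h_b$. All the quotients are positive, and those with $|h_a|,|h_b|\le\eta$ are at least $1/(2\eta)$. Because $M$ is symmetric, the spectral projection of $\mathcal H$ on $[-\eta,\eta]$ is $\operatorname{diag}(P^T,P)$. Therefore
\[
\Tr[\partial\mathcal H\,\partial\mathcal F]\ge\eta^{-1}\|P^T(\partial M)P\|_\HS^2 .
\]

We take $\partial=\partial_{j\alpha}$, multiply by $\chi_j$, sum, and average. Using (\ref{lower}), then one integration by parts, and finally $\|\mathcal F\|_\HS\le CR$ and (\ref{upper}), we obtain
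\begin{align*}
\frac{\E[1_\Omega\,\mathcal N(\eta)^2]}{N\eta}&\prec\E\sum_{j,\alpha}\chi_j\Tr[\partial_{j\alpha}\mathcal H\,\partial_{j\alpha}\mathcal F]
=-\E\Tr\left[\mathcal F\begin{pmatrix}0&\mathcal L\\\mathcal L^\dagger&0\end{pmatrix}\right]\\
&\le CR\left(\E\|\mathcal L\|_\HS^2\right)^{1/2}\prec_\xi\frac{R\sqrt N}\gamma .
\end{align*}
No constant depends on $\eta$. Since $N\asymp\gamma R^2$, this is Proposition~\ref{pC}. \qed

\end{document}
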